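# A Short Proof of First-Order Rewritability for Two-Dimensional Temporal Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artale, Kontchakov, Kovtunova, Ryzhikov, Wolter and Zakharyaschev (2022) identified classes of temporal *DL-Lite* ontology-mediated queries, all with Horn role inclusions, that are rewritable into FO(<), FO(<,≡) or FO(RPR). We give a short, self-contained proof of this classification. It uses neither the known rewritability theorems for *LTL* nor a periodicity analysis of two-dimensional canonical models. Instead, we show that a simple finiteness property, which implies rewritability, is preserved by quantification over all integers. The standard first-order translation of the query can then be used directly.

One of the original statements needs a proviso. FO(<)-rewritability of positive concept queries can fail if the concept inclusions are Horn but not core and the query uses a role that the role inclusions force to be universal. We give a counterexample in this case and prove all the remaining cases.

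## 1. Introduction

In ontology-based data access (Calvanese et al., 2007), a query $\varkappa$ is posed together with an ontology $\mathcal O$. Its answers over a data instance $\mathcal A$ are those that hold in all models of $\mathcal O$ and $\mathcal A$. A database system can compute them if the ontology-mediated query (OMQ) $(\mathcal O,\varkappa)$ has a *rewriting*, that is, a formula that returns the same answers when evaluated over $\mathcal A$ alone.

With timestamped data, an answer may depend on objects and time instants that the data never mentions. Take the ontology
$$\mathsf{Booked}\sqsubseteq\bigcirc_F\exists\mathsf{staysIn},\qquad \exists\mathsf{staysIn}^-\sqsubseteq\bigcirc_F\mathsf{Cleaned}$$
and the query $\Diamond_F\exists\mathsf{staysIn}.\Diamond_F\mathsf{Cleaned}$. If the latest fact in the data is $\mathsf{Booked}(a,N)$, then $(a,N)$ is an answer because of an unnamed room and the instants $N+1$ and $N+2$. A rewriting cannot quantify over any of these.

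Artale et al. (2022) showed that rewritings nevertheless exist for many combinations of *DL-Lite* and linear temporal logic *LTL*. Their target languages are FO(<), its extension FO(<,≡) with congruence predicates, and its extension FO(RPR) with relational primitive recursion. For each such language $\mathcal L$, call an ontology *$\mathcal L$-admissible* if it fits one of the rows for $\mathcal L$ below. The terminology is recalled in Section 2.

| $\mathcal L$ | concept inclusions | role inclusions | operators |
|---|---|---|---|
| FO(<) | bool | core | $\Box$ |
| FO(<) | bool | horn⁺ | $\Box$ |
| FO(<,≡) | krom | core | $\Box,\bigcirc$ |
| FO(<,≡) | krom | horn | $\Box$ |
| FO(RPR) | bool | horn | $\Box,\bigcirc$ |

We prove their main result in the following form.

**Theorem A.** *If $\mathcal O$ is $\mathcal L$-admissible, then $(\mathcal O,B)$ and $(\mathcal O,\varrho)$ are $\mathcal L$-rewritable, for every basic concept $B$ and every positive temporal role $\varrho$.*

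**Theorem B.** *Let $\mathcal O$ be $\mathcal L$-admissible with Horn concept inclusions, and let $\varkappa$ be a positive temporal concept. If $\mathcal L=\mathrm{FO}(<)$, assume also that no role in $\varkappa$ is universal or that the concept inclusions are core. Then $(\mathcal O,\varkappa)$ is $\mathcal L$-rewritable.*

Theorem A comprises Theorems 26, 30 and 31 of Artale et al. (2022). Theorem B is their Theorem 41, with the assumption for FO(<) added. Here a role $S$ is *universal* if the role inclusions entail $\top\sqsubseteq S$, which can only happen if one of them has an empty left-hand side. The original syntax permits such inclusions, but the original proof of Theorem 41 does not account for the edges they create. Proposition 10 shows that the statement is false without the added assumption.

Our proof has three steps, each of which treats the three target languages together.

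- **(tame)** Consider a condition whose time variables range over $\mathbb Z$, and fix some of them at given distances before or after the data. We call the condition *tame* if finitely many $\mathcal L$-formulas cover all ways of doing so. Tameness survives quantification over $\mathbb Z$, because an infinite disjunction with finitely many distinct members is a finite one.
- **(ltl)** In the relevant fragments, *LTL* entailment from tame data is tame, even if the data is infinite. So the consequences of role inclusions can be passed to the concept inclusions as data.
- **(trans)** An element of the canonical model at a given depth is described by an individual, some roles and some integers. The standard translation of a query is therefore a first-order combination of tame conditions.

Section 2 fixes notation. Sections 3 and 4 carry out the first two steps. Theorems A and B are proved in Sections 5 and 6, respectively, and Section 7 concludes.

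### 1.1 Related Work

The only earlier proof we know of is that of Artale et al. (2022). It eliminates $\bot$, projects atomic OMQs to *LTL*, and invokes the one-dimensional theorems of Artale et al. (2021), which rest on partially ordered automata, unary automata and canonical models. It then passes to positive concepts by means of two periodicity lemmas for two-dimensional canonical models and ten families of auxiliary formulas.

We retain several ideas from that proof: beams and rods and their unravelling into a model, connecting axioms, role-monotonicity, and phantoms, the last of which originate with Artale et al. (2021). Our Lemmas 5–7 are versions of their lemmas and constructions, and we prove them in full. Artale et al. (2022) also observe, as a consequence of periodicity, that a query has finitely many phantoms. Our contribution is to extend this finiteness to several time variables and to make it the induction hypothesis. The periodicity lemmas for canonical models, the auxiliary formulas and the elimination of $\bot$ are then no longer needed.

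The other ingredients are classical. Lemma 3 is an elementary case of the composition method (Feferman & Vaught, 1959; Shelah, 1975), and is akin to collapse results for constraint databases (Benedikt & Libkin, 1996). Lemma 4 uses:

- the type automaton for *LTL* (Vardi & Wolper, 1986) and its simulation by recursion (Compton & Laflamme, 1990);
- the fact that a $\Box$-formula changes its truth value at most once (cf. Sistla & Clarke, 1985);
- the majority argument for binary clauses (Baker & Pixley, 1975; Schaefer, 1978).

For finite data and atomic queries, Lemma 4 amounts to theorems of Artale et al. (2021). The different problem of deciding whether a given *LTL* OMQ is rewritable is studied by Kurucz et al. (2023).

## 2. Temporal *DL-Lite* and Ontology-Mediated Queries

We follow the definitions of Artale et al. (2022). A *role* $S$ is a role name $P$ or its inverse $P^-$, with $(P^-)^-=P$. A *basic concept* $B$ is a concept name $A$ or an expression $\exists S$. *Temporalised* roles and concepts are obtained by prefixing these with a possibly empty string of the operators $\Box_F,\Box_P,\bigcirc_F,\bigcirc_P$. An *inclusion* has the form
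$$\vartheta_1\sqcap\dots\sqcap\vartheta_k\ \sqsubseteq\ \vartheta_{k+1}\sqcup\dots\sqcup\vartheta_{k+m},\tag{1}$$
where the empty $\sqcap$ is $\top$ and the empty $\sqcup$ is $\bot$. It is a *concept inclusion* (CI) or a *role inclusion* (RI) if the $\vartheta_i$ are all temporalised concepts or all temporalised roles, respectively. Every inclusion is *bool*. It is

- *horn* if $m\le1$, *krom* if $k+m\le2$, and *core* if it is both;
- *horn⁺* if it is horn and has no temporal operator on the left.

An *ontology* $\mathcal O=\mathcal T\cup\mathcal R$ consists of a finite set $\mathcal T$ of CIs and a finite set $\mathcal R$ of RIs. Without loss of generality, $\mathcal R$ is closed under inverting all the roles in an RI. An *ABox* $\mathcal A$ is a finite set of atoms $A(a,n)$ and $P(a,b,n)$ with $n\in\mathbb Z$, and $\mathsf{ind}(\mathcal A)$ is its set of individuals. By convention, its least timestamp is $0$. Its greatest timestamp is always denoted by $N$, and $N\geq 1$.

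An *interpretation* $\mathcal I$ is a sequence of description logic interpretations $\mathcal I(n)$, $n\in\mathbb Z$, with a common domain and a common interpretation of individuals. The operators $\bigcirc_F$ and $\Box_F$ mean 'at the next instant' and 'at all strictly later instants', and $\bigcirc_P,\Box_P$ are their mirror images. We write $\bigcirc^k$ for the shift by $k\in\mathbb Z$. In an RI, $\top$ denotes the set of all pairs. A *model* of $(\mathcal O,\mathcal A)$ satisfies the atoms of $\mathcal A$ and, at every instant, the inclusions of $\mathcal O$.

*Positive temporal roles* $\varrho$ are built from roles using $\sqcap$, $\sqcup$, the four operators above, $\Diamond_F$, $\Diamond_P$, and strict 'until' and 'since'. *Positive temporal concepts* $\varkappa$ are built from $\top$ and concept names using the same connectives and $\exists S.\varkappa$. A *certain answer* to $(\mathcal O,\varkappa)$ over $\mathcal A$ is a pair $(a,n)\in\mathsf{ind}(\mathcal A)\times[0,N]$ such that $a$ is in $\varkappa$ at $n$ in every model of $(\mathcal O,\mathcal A)$. Certain answers $(a,b,n)$ to $(\mathcal O,\varrho)$ are defined likewise.

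We regard $\mathcal A$ as a structure $\mathfrak S_{\mathcal A}$ with the two sorts $\mathsf{ind}(\mathcal A)$ and $([0,N],<)$. FO(<) is first-order logic over such structures. FO(<,≡) adds the predicates $t\equiv0\pmod p$. FO(RPR) adds to FO(<) simultaneous, possibly nested, recursive definitions
$$Q_i(\bar z,t)\equiv\Theta_i\bigl(\bar z,t,Q_1(\bar z,t-1),\dots,Q_r(\bar z,t-1)\bigr),\qquad 1\le i\le r,$$
where each $Q_i(\bar z,-1)$ is false. Throughout, $\mathcal L$ is one of these three languages. An *$\mathcal L$-rewriting* of an OMQ is an $\mathcal L$-formula that defines its certain answers in every $\mathfrak S_{\mathcal A}$. Our proofs allow $\mathsf{ind}(\mathcal A)$ to contain individuals that occur in no atom, so they also cover the one-sorted coding of individuals by numbers in $[0,N]$.

Given an OMQ, we work in a finite signature that contains its names and at least one role name. ABox atoms with other names have no effect beyond determining $\mathsf{ind}(\mathcal A)$ and $N$.

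### 2.1 *LTL* Ontologies

An *LTL ontology* $\Pi$ is a set of inclusions (1) over a finite non-empty set of propositional *atoms*. An interpretation $M$ is now a set of *facts* $B(n)$, with $B$ an atom and $n\in\mathbb Z$. We write $C^M\subseteq\mathbb Z$ for the extension of an expression $C$. *Data* is any set $D$, possibly infinite, of facts and negated facts. We write $\Pi,D\models B(n)$ if all models of $(\Pi,D)$ contain $B(n)$.

Models of $\Pi$ can be shifted in time. Also, $\Box$ and $\bigcirc$ commute with intersections, so the models of a Horn $\Pi$ are closed under intersections of non-empty families. Hence a satisfiable $(\Pi,D)$ with Horn $\Pi$ has a *least model*, which consists of the entailed facts.

## 3. Conditions with Finitely Many Phantoms

A *condition* $\varphi(\bar x,\bar t)$ assigns a truth value to every ABox $\mathcal A$, together with values for $\bar x$ in $\mathsf{ind}(\mathcal A)$ and values for $\bar t$ in the whole of $\mathbb Z$.

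**Definition 1.** A *placement* is a map $\pi$ from the variables $\bar t$ to $\mathbb Z$. It fixes a variable $t$ at $N+\pi(t)$ if $\pi(t)>0$ and at $\pi(t)$ if $\pi(t)<0$. If $\pi(t)=0$, it lets $t$ range over $[0,N]$. A *$\pi$-phantom* of $\varphi$ is an $\mathcal L$-formula, in $\bar x$ and the time variables that are not fixed, that defines the resulting condition in every $\mathfrak S_{\mathcal A}$. We call $\varphi$ *tame* (for $\mathcal L$) if some finite set of $\mathcal L$-formulas contains a $\pi$-phantom of $\varphi$ for every $\pi$.

Taking $\pi=0$ shows that an OMQ is $\mathcal L$-rewritable whenever its certain answers are given by a tame condition.

**Example 2.** The condition $A(x,t-2)$ is tame. The placements $0$, $1$ and $2$ give the FO(<)-definable conditions $A(x,t-2)$, $A(x,N-1)$ and $A(x,N)$. All other placements give $\bot$.

Renaming variables and adding dummy variables clearly preserve tameness. Below, $\bar z$ is a tuple of variables of either sort.

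**Lemma 3.** *The conditions $A(x,t)$, $P(x,y,t)$, $s<t$ and $s=t$ are tame. Moreover, if $\delta_1(\bar z,t),\dots,\delta_r(\bar z,t)$ are tame, then so are the following:*

*(i) their Boolean combinations, and $\exists x\,\delta_1$ for an individual variable $x$;*

*(ii) the condition on $\bar z$ that $([0,N],<,X_1,\dots,X_r)\models\Psi$, where $\Psi$ is a fixed $\mathcal L$-sentence and $X_i=\{n\in[0,N]\mid\delta_i(\bar z,n)\}$;*

*(iii) the condition on $\bar z$ that the sets $\{k>0\mid\delta_i(\bar z,N+k)\}$, $1\le i\le r$, jointly have a fixed but arbitrary property, and the same with $-k$ in place of $N+k$;*

*(iv) the condition $\exists t\,\delta_1$, with $t$ ranging over $\mathbb Z$.*

*Proof.* Under any placement, each of the four atomic conditions is unchanged or becomes $\top$ or $\bot$.

For (i), apply the same operation to the phantoms. For (ii), extend a placement of $\bar z$ by $t\mapsto0$ and substitute the corresponding phantoms of the $\delta_i$ for the $X_i$ in $\Psi$. In FO(RPR), their other free variables become parameters of the recursively defined predicates of $\Psi$. In both cases, only finitely many formulas arise.

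For (iii), let $F$ be a finite set that contains phantoms of all the $\delta_i$ for all placements. Fix a placement $\pi$ of $\bar z$. For each $i$ and $k>0$, choose in $F$ a phantom of $\delta_i$ for $\pi$ extended by $t\mapsto k$, and let $F_\pi\subseteq F$ be the set of chosen formulas. The truth values of the members of $F_\pi$ determine the $r$ sets in question, in a way that does not depend on the ABox. So some Boolean combination of these members is a $\pi$-phantom. Up to propositional equivalence, each of the finitely many subsets of $F$ has finitely many Boolean combinations. The case of $-k$ is the same.

For (iv), a witness lies in $[0,N]$, after $N$ or before $0$. Apply (ii) to the first possibility and (iii) to the other two. ∎

Thus, *anything first-order definable from tame conditions, with time quantifiers over $\mathbb Z$, is tame.*

## 4. *LTL* Reasoning over Tame Data

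### 4.1 Satisfiability and Entailment

Call a finite *LTL* ontology *$\mathcal L$-suitable* if one of the following holds:

- (a) it contains no $\bigcirc$;
- (b) it is Krom and $\mathcal L=\mathrm{FO}(<,\equiv)$;
- (c) $\mathcal L=\mathrm{FO(RPR)}$.

Data $D(\bar z)$ that depends on an ABox and on parameters $\bar z$ is *tame* if the conditions $B(t)\in D(\bar z)$ and $\neg B(t)\in D(\bar z)$ are tame for every atom $B$.

**Lemma 4.** *If $\Pi$ is $\mathcal L$-suitable and $D(\bar z)$ is tame, then the conditions '$(\Pi,D(\bar z))$ is satisfiable' and $\Pi,D(\bar z)\models B(s)$ are tame.*

*Proof.* The second condition says that $\Pi$ is unsatisfiable with the tame data $D(\bar z)\cup\{\neg B(s)\}$. So we only consider the first.

Let $\mathsf{sub}$ consist of all atoms and all temporalised atoms that occur in $\Pi$, including as subexpressions. A *type* is a subset of $\mathsf{sub}$ that satisfies the inclusions of $\Pi$ read as propositional clauses. Write $\sigma\to\sigma'$ if the following hold whenever the temporalised atom concerned is in $\mathsf{sub}$:
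$$\bigcirc_FC\in\sigma\iff C\in\sigma',\qquad\qquad \bigcirc_PC\in\sigma'\iff C\in\sigma,\tag{2}$$
$$\Box_FC\in\sigma\iff C,\Box_FC\in\sigma',\qquad \Box_PC\in\sigma'\iff C,\Box_PC\in\sigma.\tag{3}$$
The models of $\Pi$ correspond exactly to the $\to$-paths $(\tau_n)_{n\in\mathbb Z}$ of types that satisfy

**(F)** if $\Box_FC\in\mathsf{sub}$ and $C\in\tau_n$ for all large $n$, then $\Box_FC\in\tau_n$ for all large $n$,

and its mirror image **(P)**. Indeed, the types realised in a model form such a path. Conversely, on such a path, (3) and (F) imply that $\Box_FC\in\tau_n$ iff $C\in\tau_m$ for all $m>n$, and symmetrically for $\Box_P$. By induction on $C$, the interpretation $M$ given by the atoms in the $\tau_n$ then has $C^M=\{n\mid C\in\tau_n\}$.

Cut the path at $0$ and $N$. Then $(\Pi,D(\bar z))$ is satisfiable iff, for one of the finitely many pairs of types $\tau,\tau'$, there are

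1. a path $(\tau_n)_{n\le0}$ with $\tau_0=\tau$ that satisfies (P) and the data before $0$;
2. a path $(\tau_n)_{n\ge N}$ with $\tau_N=\tau'$ that satisfies (F) and the data after $N$;
3. a path $\tau=\tau_0\to\dots\to\tau_N=\tau'$ that satisfies the data on $[0,N]$.

Items 1 and 2 are tame by Lemma 3 (iii). By Lemma 3 (ii), it remains to express item 3 by an $\mathcal L$-sentence over $[0,N]$, with the data given by unary predicates.

*Case (c).* Let $\mathit{ok}_\sigma(t)$ say that the type $\sigma$ agrees with the data at $t$. Define, simultaneously for all types $\sigma$,
$$Q_\sigma(t)\equiv \mathit{ok}_\sigma(t)\land\Bigl((t=0\land\sigma=\tau)\lor\bigvee_{\sigma'\to\sigma}Q_{\sigma'}(t-1)\Bigr).$$
The required sentence is $Q_{\tau'}(N)$.

For the other two cases, we first eliminate (3). A *unit* is a requirement $C\in\tau_n$ or $C\notin\tau_n$. The data and the end types $\tau,\tau'$ amount to a non-empty set of units. The equivalence (3) for $\Box_FC$ holds along $\tau_0,\dots,\tau_N$ iff either no $\tau_n$ contains $\Box_FC$, or there is a *threshold* $h\in[0,N]$ such that
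$$\Box_FC\in\tau_n\text{ exactly for }n\ge h,\qquad C\in\tau_n\text{ for }n>h,\qquad C\notin\tau_h\text{ if }h>0.$$
Both alternatives are sets of units, and $\Box_PC$ is symmetric. Our sentence chooses an alternative for each box by a finite disjunction, and the thresholds $\bar h$ by existential quantifiers. Let $U$ be the resulting set of all units. For each $\lambda$ of the form $C$ or $\neg C$ with $C\in\mathsf{sub}$, there is an FO(<)-formula $u_\lambda(\bar h,t)$ saying that $U$ requires $\lambda$ at $t$. It remains to express that some sequence of types satisfies $U$ and (2).

*Case (a).* Here (2) is vacuous, so the instants are independent. We take
$$\forall t\ \bigvee_{\text{type }\sigma}\ \bigwedge_{\lambda\text{ false in }\sigma}\neg u_\lambda(\bar h,t).$$

*Case (b).* Being a sequence of types that satisfies (2) is a conjunction of clauses, each with at most two literals, in the propositions '$C\in\tau_n$'. Such sequences are therefore closed under the bitwise majority of three. It follows that $U$ can be satisfied iff any two of its members, not necessarily distinct, can. Indeed, if $|U|\ge3$, omit three different units in turn, satisfy the rest by induction on $|U|$, and take the majority. So we use
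$$\bigwedge_{\lambda,\lambda'}\forall s,t\ \bigl(s\le t\land u_\lambda(\bar h,s)\land u_{\lambda'}(\bar h,t)\to\chi_{\lambda,\lambda'}(s,t)\bigr),$$
where $\chi_{\lambda,\lambda'}(s,t)$ says that some sequence of types satisfying (2) has $\lambda$ at $s$ and $\lambda'$ at $t$.

Let $G$ be the relation on types defined by (2). The truth of $\chi_{\lambda,\lambda'}(s,t)$ depends only on the powers $G^s$, $G^{t-s}$ and $G^{N-t}$. The powers of a relation on a finite set form an ultimately periodic sequence. Hence $\chi_{\lambda,\lambda'}$ is a Boolean combination of statements that $s$, $t-s$ or $N-t$ equals a constant, or has a given residue modulo a constant. All of these are FO(<,≡)-definable. ∎

### 4.2 Consequences of a Single Fact

For atoms $B$ and $B'$, let
$$K_\Pi(B,B')=\{k\in\mathbb Z\mid \Pi,\{B(0)\}\models B'(k)\}.$$
Call $K\subseteq\mathbb Z$ *semilinear* if it is a finite union of sets $r+p\mathbb N$ with $r,p\in\mathbb Z$. A *half-line* is a set $[r,\infty)$ or $(-\infty,r]$. Call $K$ *monotone* if it is a union of half-lines and possibly $\{0\}$. At most two half-lines are then needed.

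**Lemma 5.** *Let $\Pi$ be a finite LTL ontology.*

*(i) $K_\Pi(B,B')$ is semilinear.*

*(ii) If $\Pi$ is core or horn⁺ and contains no $\bigcirc$, then $K_\Pi(B,B')$ is monotone.*

*Proof.* (i) We use the types from the previous proof. A number $k\ge0$ lies outside $K_\Pi(B,B')$ iff $\sigma\to^k\sigma'$ for some $\sigma\ni B$ that ends a left-infinite path satisfying (P) and some $\sigma'\not\ni B'$ that starts a right-infinite path satisfying (F). The powers of $\to$ are ultimately periodic. Negative $k$ are symmetric.

(ii) If $(\Pi,\{B(0)\})$ is unsatisfiable, the set is $\mathbb Z$. Otherwise, let $M$ be its least model. For $X\subseteq\mathbb Z$, let $X^\circ$ be the union of $X\cap\{0\}$ and the half-lines contained in $X$. In the horn⁺ case, use only half-lines that avoid $0$. Let $M'$ result from $M$ by applying $^\circ$ to the extension of every atom. It suffices to show that $M'$ is a model of $\Pi$, for then $M'=M$.

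First, $(\Box_FX)^\circ\subseteq\Box_F(X^\circ)$. Indeed, let $n\in(\Box_FX)^\circ$, so that $(n,\infty)\subseteq X$. This half-line lies in $X^\circ$, except possibly when $n<0$ in the horn⁺ case. But then $(-\infty,n]\subseteq\Box_FX$, and so $X=X^\circ=\mathbb Z$. The same holds for $\Box_P$. By induction, $(C^M)^\circ\subseteq C^{M'}$ for every temporalised atom $C$ without $\bigcirc$.

Inclusions with right-hand side $\bot$ hold in $M'$ because $M'\subseteq M$. For any other inclusion $L\sqsubseteq C$ of $\Pi$, we have $L^{M'}\subseteq(L^M)^\circ$. In the horn⁺ case, this is because $^\circ$ commutes with finite intersections. In the core case, it is trivial if $L$ is $\top$ or an atom; otherwise $L$ begins with a box, and so $(L^M)^\circ=L^M$. Therefore $L^{M'}\subseteq(L^M)^\circ\subseteq(C^M)^\circ\subseteq C^{M'}$. ∎

We write $B\sqsubseteq\bigcirc^KB'$ for the possibly infinite set of inclusions $B\sqsubseteq\bigcirc^kB'$, $k\in K$.

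**Lemma 6.** *If $K$ is semilinear, then the models of $B\sqsubseteq\bigcirc^KB'$ are exactly the reducts of the models of some finite core ontology with fresh atoms. If $K$ is monotone, this ontology can be chosen without $\bigcirc$.*

*Proof.* We treat each member of the union separately, with its own fresh atom $E$. For $r+p\mathbb N$, take
$$B\sqsubseteq\bigcirc^rE,\qquad E\sqsubseteq\bigcirc^pE,\qquad E\sqsubseteq B'.$$
In the monotone case, take $B\sqsubseteq B'$ for $\{0\}$. For $[r,\infty)$, choose $i,j\ge1$ with $i-j=r$ and take
$$B\sqsubseteq\Box_F^{\,i}E,\qquad\Box_F^{\,j}E\sqsubseteq B'.$$
The half-line $(-\infty,r]$ is symmetric. These inclusions entail the required ones. Conversely, a model $M$ of the required ones is expanded by $E^M=B^M+r+p\mathbb N$ or $E^M=B^M+[i,\infty)$, respectively. ∎

## 5. Rewriting Atomic and Role Queries

Fix an $\mathcal L$-admissible ontology $\mathcal O=\mathcal T\cup\mathcal R$. We regard $\mathcal T$ as an *LTL* ontology whose atoms are the basic concepts, and $\mathcal R$ as a Horn *LTL* ontology whose atoms are the roles. In an interpretation $\mathcal I$, the *beam* of an element $u$ and the *rod* of a pair $(u,v)$ are, respectively, the *LTL* interpretations
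$$\{B(n)\mid u\in B^{\mathcal I(n)}\}\qquad\text{and}\qquad\{S(n)\mid(u,v)\in S^{\mathcal I(n)}\}.$$

Call a role *void* if it is empty at all instants in all models of $\mathcal O$. Let $\mathcal T^*$ extend $\mathcal T$ with $\exists S\sqsubseteq\bot$, for all void $S$, and with the connecting axioms
$$\exists S\sqsubseteq\bigcirc^{K_{\mathcal R}(S,S')}\exists S',\qquad\text{for all roles }S,S'.\tag{4}$$
By Lemmas 5 and 6, the models of $\mathcal T^*$ are the reducts of the models of a finite ontology $\mathcal T'$ that extends $\mathcal T$ by core inclusions only. If $\mathcal L=\mathrm{FO}(<)$, we can and do choose $\mathcal T'$ without $\bigcirc$. The table in Section 1 now shows that *both $\mathcal R$ and $\mathcal T'$ are $\mathcal L$-suitable*.

For $a,b\in\mathsf{ind}(\mathcal A)$, let
$$D_{a,b}=\{P(n)\mid P(a,b,n)\in\mathcal A\}\cup\{P^-(n)\mid P(b,a,n)\in\mathcal A\},$$
$$D_a=\{A(n)\mid A(a,n)\in\mathcal A\}\cup\{\exists S(n)\mid\mathcal R,D_{a,b}\models S(n)\text{ for some }b\in\mathsf{ind}(\mathcal A)\}.$$
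In any model of $\mathcal O$, every rod is a model of $\mathcal R$, and hence every beam is a model of $\mathcal T^*$. In a model of $(\mathcal O,\mathcal A)$, moreover, the rod of $(a,b)$ contains $D_{a,b}$ and the beam of $a$ contains $D_a$. The next lemma is the converse.

**Lemma 7.** *Suppose that each $(\mathcal R,D_{a,b})$ is satisfiable, with least model $\mathbf r_{a,b}$, and that $\mathbf b_a$ is a model of $(\mathcal T^*,D_a)$ for each $a$. Then $(\mathcal O,\mathcal A)$ has a model in which each $a$ has the beam $\mathbf b_a$ and each $(a,b)$ has the rod $\mathbf r_{a,b}$.*

*Proof.* Let $S$ be non-void and $n\in\mathbb Z$. After a shift, some model of $\mathcal O$ has an $S$-edge at $n$. So $(\mathcal R,\{S(n)\})$ has a least model $\mathbf r_{S,n}$, and we can choose a model $\mathbf b_{S,n}$ of $(\mathcal T^*,\{\exists S^-(n)\})$. Let $\mathbf r_\emptyset$ be the least model of $\mathcal R$.

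The domain is a forest of words $w$, each labelled with a model $\mathbf b_w$ of $\mathcal T^*$. The roots are the individuals $a$, labelled with the given $\mathbf b_a$. Whenever $\exists S(n)\in\mathbf b_w$, the role $S$ is non-void, and we give $w$ a child $wS^n$ labelled with $\mathbf b_{S,n}$. We assign

- $\mathbf r_{a,b}$ to each pair $(a,b)$ of roots;
- $\mathbf r_{S,n}$ to $(w,wS^n)$, and $\mathbf r_{S^-,n}$ to $(wS^n,w)$;
- $\mathbf r_\emptyset$ to all other pairs.

Interpret concept names according to the labels and role names according to this assignment. As $\mathcal R$ is closed under inverses, the sets assigned to $(u,v)$ and $(v,u)$ are inverse to each other. So they are the actual rods, and both $\mathcal R$ and $\mathcal A$ are satisfied.

It remains to show that $\mathbf b_w$ is the actual beam of $w$, since $\mathcal T$ is then satisfied too. If $\exists S'(m)\in\mathbf b_w$, then the corresponding child is an $S'$-successor of $w$ at $m$. Conversely, suppose the rod of $(w,v)$ contains $S'(m)$.

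- If $w$ and $v$ are roots, then $\exists S'(m)\in D_w\subseteq\mathbf b_w$.
- If $v$ is a child or the parent of $w$, then the rod is some $\mathbf r_{S,n}$ with $\exists S(n)\in\mathbf b_w$. So $m-n\in K_{\mathcal R}(S,S')$, and (4) gives $\exists S'(m)\in\mathbf b_w$.
- Otherwise, $S'(m)$ is in $\mathbf r_\emptyset$, and so in every rod. One of the previous cases then applies, with $v$ replaced by $w$ if $w$ is a root and by the parent of $w$ if not. ∎

We can now prove Theorem A.

**Theorem 8.** *If $\mathcal O$ is $\mathcal L$-admissible, then $(\mathcal O,B)$ and $(\mathcal O,\varrho)$ are $\mathcal L$-rewritable, for every basic concept $B$ and positive temporal role $\varrho$.*

*Proof.* The data $D_{x,y}$ is tame. By Lemma 4, so is the condition
$$\rho^S(x,y,t):\qquad\mathcal R,D_{x,y}\models S(t).$$
Hence $D_x$ is tame by Lemma 3. By Lemma 4 again, so is
$$\beta^B_x(t):\qquad\mathcal T',D_x\models B(t).$$
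Let $\mathit{Con}$ say that $(\mathcal R,D_{x,y})$ and $(\mathcal T',D_x)$ are satisfiable for all $x,y$. It is tame by the same two lemmas.

By Lemma 7 and the remark before it, $\mathit{Con}$ holds iff $(\mathcal O,\mathcal A)$ has a model. In that case, the beams of $a$ in its models are exactly the models of $(\mathcal T^*,D_a)$. So the tame condition $\neg\mathit{Con}\lor\beta^B_x(t)$ gives the certain answers to $(\mathcal O,B)$.

Similarly, if $\mathit{Con}$ holds, then the rod of $(a,b)$ contains $\mathbf r_{a,b}$ in every model and equals it in some model. As $\varrho$ is positive, $(a,b,n)$ is a certain answer iff $\varrho$ holds at $n$ in $\mathbf r_{a,b}$. This is a first-order statement over $\mathbb Z$ about the conditions $\rho^S$, and so is tame by Lemma 3. We take its disjunction with $\neg\mathit{Con}$. ∎

## 6. Rewriting Positive Concept Queries

### 6.1 Canonical Models

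Suppose now that $\mathcal T$, and hence $\mathcal T^*$, is Horn, and that $(\mathcal O,\mathcal A)$ has a model. The *canonical model* $\mathcal C$ is obtained by choosing all the $\mathbf b_a$ and $\mathbf b_{S,n}$ in the proof of Lemma 7 to be least models.

Given any model $\mathcal I$ of $(\mathcal O,\mathcal A)$, define a map $f$ by letting $f(a)=a^{\mathcal I}$ and letting $f(wS^n)$ be an $S$-successor of $f(w)$ at $n$. By induction and the minimality of the labels, the beam of $f(w)$ contains $\mathbf b_w$, so such a successor exists. By the minimality of the rods, the rod of $(f(u),f(v))$ contains that of $(u,v)$. Thus $f$ is a homomorphism at every instant, and so it preserves positive temporal concepts. Consequently, for $a\in\mathsf{ind}(\mathcal A)$ and $n\in[0,N]$,
$$(a,n)\text{ is a certain answer to }(\mathcal O,\varkappa)\quad\text{iff}\quad a\in\varkappa^{\mathcal C(n)}.\tag{5}$$

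### 6.2 The Standard Translation

A *term* of *length* $l\ge0$ is an expression $w=xS_1^{s_1}\dots S_l^{s_l}$, where $x$ is an individual variable and the $s_i$ are distinct time variables. The $S_i^{s_i}$ are its *letters*. In addition to $\rho^S(x,y,t)$ and $\beta^B_x(t)$, we use the following conditions, for roles $T$ and terms $w$ with last letter $T^s$:
$$\rho_T^S(s,t):\quad\mathcal R,\{T(s)\}\models S(t),\qquad\qquad\beta^B_w(t):\quad\mathcal T',\{\exists T^-(s)\}\models B(t).$$
They describe $\mathbf r_{T,s}$ and $\mathbf b_{T,s}$, and they are tame by Lemma 4. This is all we need for Theorem B.

**Theorem 9.** *Let $\mathcal O=\mathcal T\cup\mathcal R$ be $\mathcal L$-admissible with Horn $\mathcal T$, and let $\varkappa$ be a positive temporal concept. If $\mathcal L=\mathrm{FO}(<)$, assume that no role in $\varkappa$ is universal or that $\mathcal T$ is core. Then $(\mathcal O,\varkappa)$ is $\mathcal L$-rewritable.*

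*Proof.* By induction on $\varkappa$, we define for every term $w$ a tame condition $\varkappa_w(t)$, in $t$ and the variables of $w$, with two properties.

1. If $(\mathcal O,\mathcal A)$ has a model and the value of $w$ is an element of $\mathcal C$, then $\varkappa_w(t)$ holds iff this element is in $\varkappa^{\mathcal C(t)}$.
2. If $w$ is longer than the nesting depth $d$ of $\exists$ in $\varkappa$, then $\varkappa_w$ depends only on the last $d+1$ letters of $w$.

By (5) and property 1, the tame condition $\neg\mathit{Con}\lor\varkappa_x(t)$ then gives the certain answers. Property 2 is needed only for universal roles. In each case below, it is immediate from the definition, and tameness follows from Lemma 3.

*Cases $\top$ and $A$.* Take $\top$ and $\beta^A_w(t)$, respectively.

*Cases of $\sqcap$, $\sqcup$ and the temporal operators.* Write out their semantics over $\mathbb Z$, keeping $w$ fixed. For example, '$\varkappa$ until $\varkappa'$' becomes
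$$\exists t'\,\bigl(t<t'\land\varkappa'_w(t')\land\forall t''\,(t<t''<t'\to\varkappa_w(t''))\bigr).$$

*Case $\exists S.\varkappa$ with $S$ not universal.* Some model of $\mathcal R$ omits $S$ at some instant. By shifting it, we see that $S$ does not occur in $\mathbf r_\emptyset$. So an $S$-edge of $\mathcal C$ leads to a child, leads to the parent, or joins two roots. Accordingly, we set
$$(\exists S.\varkappa)_w(t)\ =\ \psi\ \lor\ \bigvee_{\text{role }T}\exists s\,\bigl(\beta_w^{\exists T}(s)\land\rho^S_T(s,t)\land\varkappa_{wT^s}(t)\bigr),$$
where $s$ is fresh and
$$\psi=\begin{cases}\exists y\,\bigl(\rho^S(x,y,t)\land\varkappa_y(t)\bigr)&\text{if }w=x,\\[2pt] \rho^S_{S_l^-}(s_l,t)\land\varkappa_v(t)&\text{if }w=vS_l^{s_l}.\end{cases}$$
This completes the proof for queries without universal roles.

*Case $\exists S.\varkappa$ with $S$ universal.* We have to say that some element of $\mathcal C$ is in $\varkappa$ at $t$.

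We first find a tame condition $\nu_T(s)$ saying that some element ends with $T^s$, that is, that some beam contains $\exists T(s)$. By the construction of $\mathcal C$, the facts $\exists T(n)$ that occur in beams form the least model of
$$\exists T\sqsubseteq\bigcirc^{K_{\mathcal T'}(\exists T^-,\,\exists T_1)}\exists T_1,\qquad\text{for all roles }T,T_1,\tag{6}$$
and the tame data $\{\exists T(n)\mid\exists x\,\beta^{\exists T}_x(n)\}$. By Lemmas 5 and 6, we can replace (6) by a finite core ontology. If $\mathcal L=\mathrm{FO}(<)$, then $\mathcal T'$ is core by assumption and contains no $\bigcirc$, so the replacement needs no $\bigcirc$ either. In all cases it is $\mathcal L$-suitable, and Lemma 4 provides $\nu_T$.

Let $d$ be the nesting depth of $\exists$ in $\varkappa$. For a term $v=yS_1^{s_1}\dots S_l^{s_l}$ with fresh variables and $l\le d+1$, let $v_i$ be its prefix of length $i$. Put
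$$e_v=\bigwedge_{1\le i\le l}\beta^{\exists S_i}_{v_{i-1}}(s_i),$$
except that the first conjunct is replaced by $\nu_{S_1}(s_1)$ if $l=d+1$. For $l\le d$, this says that $v$ denotes an element of $\mathcal C$. For $l=d+1$, it says that the letters of $v$ form a suffix of some element; by properties 1 and 2, $\varkappa_v$ is then correct for any such element. Every element is covered by one of these two cases. So we take
$$(\exists S.\varkappa)_w(t)\ =\ \bigvee_{l\le d+1}\ \bigvee_{S_1,\dots,S_l}\exists y,s_1,\dots,s_l\,\bigl(e_v\land\varkappa_v(t)\bigr).\qquad∎$$

### 6.3 Universal Roles and FO(<)

The assumption for FO(<) in Theorem 9 cannot be dropped. Horn CIs with boxes can make each generation of witnesses appear exactly two instants after the previous one, and a universal role lets the query see all generations.

**Proposition 10.** *There is an OMQ $(\mathcal O,\varkappa)$ that is not FO(<)-rewritable, although $\mathcal O$ has no $\bigcirc$, its CIs are Horn, and its RIs are both core and horn⁺.*

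*Proof.* Let $\varkappa=\exists V.\exists S.\top$. Let $\mathcal O$ consist of the RI $\top\sqsubseteq V$, its inverse, and the CIs
$$\exists S^-\sqsubseteq\Box_F\Box_FA_1,\qquad\exists S^-\sqsubseteq\Box_PA_2,\qquad A_1\sqcap\Box_P\Box_P\Box_PA_2\sqsubseteq\exists S.$$
Consider $\mathcal A_N=\{S(a,b,0),A_0(a,N)\}$. An element that is in $\exists S^-$ at $n$ is in $A_1$ from $n+2$ onwards and in $A_2$ up to $n-1$. So it is in $\exists S$ at $n+2$. Hence, in every model, $S$ is non-empty at all even $n\ge0$.

Now take the domain $u_0=a$, $u_1=b$, $u_2,\dots$. Let $V$ always contain all pairs, and let $A_0$ hold of $a$ at $N$. For $i\ge0$, let $S$ be $\{(u_i,u_{i+1})\}$ at $2i$, and let it be empty at all other instants. Put $u_{i+1}$ in $A_1$ exactly from $2i+2$ onwards and in $A_2$ exactly up to $2i-1$, and put $u_0$ in neither. This is a model of $(\mathcal O,\mathcal A_N)$ in which $S$ is empty at all odd instants.

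Thus $(a,N)$ is a certain answer iff $N$ is even. An FO(<)-rewriting would therefore give a first-order definition of the parity of finite linear orders, and no such definition exists (see Libkin, 2004). ∎

## 7. Conclusions

We have derived the rewritability classification of Artale et al. (2022), with one necessary proviso on universal roles, from the closure properties of tame conditions. The only periodicity fact used is that the powers of a relation on a finite set eventually repeat. Their result for first-order queries under the epistemic semantics follows, with the same proviso, by substituting the rewritings for the query atoms.

The argument establishes that rewritings exist, which is what the theorems assert. Unlike the original construction, it does not spell out the phantoms, and it gives no bound on their size. We have not revisited the lower bounds or the combined complexity of consistency obtained in that article. Since Lemmas 3 and 4 allow any number of free variables, they may also be of use for two-sorted conjunctive queries, which Artale et al. (2022) left open.
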